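# On the Number of Bits Needed for $\mathcal O(1/k)$ Convergence of Average-Preserving Gradient Methods Under a Fixed Random Quantizer

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study distributed two-time-scale stochastic gradient methods in which each agent stores only its iterate and encodes it with one fixed quantizer, using private randomness. Such a method is known to converge at rate $\mathcal O(1/k)$ when the local objectives share a minimizer. We remove this condition by redesigning the quantizer and combining symbols through an antisymmetric table, which preserves the network average. Consider $N$ smooth objectives whose average is $\mu$-strongly convex, with its minimizer inside a known box in $\mathbb R^d$, and gradient noise of variance at most $\sigma^2$. Then $4+\lceil\log_2 d\rceil$ bits per message give mean square error $\mathcal O(1/k)$ on undirected, uniformly connected, time-varying graphs. If the squared noise is uniformly integrable, the error is at most $(\sigma^2/(\mu^2N)+o(1))/k$, the optimal centralized value. We also prove converses for this class of methods, assuming polynomially decaying step sizes and a quantizer whose law is continuous on some interval. For scalar problems, no two-bit scheme attains $\mathcal O(1/k)$, and the best one-bit exponent is $2/3$. With exact gradients, the best exponent among scalar $b$-bit methods that also converge under noise is $2-2^{-\Theta(b)}$. Whether three bits attain $\mathcal O(1/k)$ is left open.**

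***Index Terms*—Distributed optimization, quantized communication, two-time-scale stochastic approximation, lower bounds.**

## I. Introduction

We consider $N$ agents that cooperate to solve

$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1N\sum_{i=1}^N f^i(x).\tag{1}$$

Agent $i$ can sample the gradient of $f^i$, and it can send a few bits to its current neighbors at each iteration.

The two-time-scale distributed consensus stochastic gradient (**DCSG**) method [1]–[3] asks very little of the agents. Each one keeps a single vector, broadcasts a random rounding of it, and takes a consensus step and a gradient step. The best known general rate of this method for strongly convex problems is $\mathcal O(1/\sqrt k)$ [3], [4].

Dutta and Doan [1] obtained $\mathcal O(1/k)$, with any number of bits per coordinate, when the solution of (1) minimizes every $f^i$. Their leading constant depends on the spectral gap of the graph and contains $d^2\Delta^2$, where $\Delta$ is the bin width. They asked whether the optimal rate holds under more general conditions, and whether the dependence on $d$ can be reduced.

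**Main Contribution:** We keep the single stored vector, the fixed quantizer and the independent rounding of [1], and we treat the quantizer as an object of design. Symbols are combined through an antisymmetric table, and iterates are projected onto the range of the quantizer. For these methods we prove three results.

1. *Quantization is asymptotically free with $4+\lceil\log_2d\rceil$ bits per message.* Under Assumptions 1–4 below, the rate is $\mathcal O(1/k)$ on time-varying graphs, without a common minimizer. If the squared noise is uniformly integrable, the leading constant is that of an optimal centralized method.
2. *The number of bits matters.* Under mild conditions on the quantizer and the step sizes, two bits cannot give $\mathcal O(1/k)$ on all scalar problems. In dimension $d$, more than $\frac12\log_2d$ bits are needed.
3. *The exponent approaches its unquantized value exponentially fast.* For scalar problems with exact gradients, $b$ bits give error $\mathcal O(k^{-\rho})$ with $2-\rho=\mathcal O(b2^{-b/3})$. Under the conditions of item 2, a method that also converges under noise must have $2-\rho\ge4/(2^b+1)$.

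The idea is to make the mean attraction between agents at distance $\varepsilon$ of order $\varepsilon^\gamma$, where ordinary rounding gives $\varepsilon$. Let $\alpha$ and $\beta$ be the gradient and consensus step sizes. The attraction offsets conflicting gradients when $\beta\varepsilon^\gamma\gtrsim\alpha$, and it offsets rounding noise when $\varepsilon^{1+\gamma}\gtrsim\beta$. For $\alpha\asymp1/k$ this suggests $\varepsilon^2\asymp k^{-2/(1+2\gamma)}$, which is $o(1/k)$ exactly when $\gamma<1/2$. The question is how many symbols such an attraction requires.

### A. Related Work

The closest result is due to Sarkar et al. [5]. They obtain $\mathcal O(1/k)$ with uniform random rounding and no common minimizer by giving each agent a dual variable. Their graph is static, and the quantization variance enters their leading constant.

Other methods shrink the quantization error itself. CHOCO-SGD [6] has a leading term of centralized order on static graphs, using stored replicas and compressors with bounded relative error. The quantizers in [7], [8] are rescaled as the algorithm runs. Moniqua [9] needs no extra memory, but its modulus is tuned to the step size and to a prior bound on the gradients. Our quantizer is independent of time, of the objectives and of the graph, and its noise does not vanish.

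Several ingredients come from earlier work. Average-preserving quantized exchange is studied in [10], and fractional-power attraction is used for unquantized consensus in [11]. Rounding to the vertices of a polytope appears in [12]. We reuse coordinates across distant scales as in Assouad's embedding [13], and we sample frequencies as in [14]. Geometrically, our quantizers are rough vertical curves in Heisenberg groups. Such curves were studied by Kozhevnikov [15], who also used lacunary series, and by Antonelli and Young [16]. Our drift argument is in the spirit of Hajek [17].

### B. Notation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $t_+=\max(t,0)$. The range of the quantizer is $\mathcal X=[0,1]^d$, and $\Pi$ is the projection onto $\mathcal X$. Positive constants $c,C$ may change from line to line. Unless called absolute, they may depend on the problem, the network and the quantizer, but never on $k$. Auxiliary notation is local to each proof.

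**Random Quantization.** A *scheme* with $M$ symbols consists of a Borel map $p$ from $\mathcal X$ to probability vectors of length $M$, and a table

$$\Omega(m,m')=-\Omega(m',m)\in\mathbb R^d.$$

The quantizer $\mathcal Q(x)$ outputs symbol $m$ with probability $p_m(x)$. The scheme uses $b$ bits if $M\le2^b$. Its *kernel* is

$$K(x,y)=\sum_{m,m'}p_m(x)p_{m'}(y)\Omega(m,m').$$

The scheme has *order* $\gamma\in(0,1]$ if

$$\langle K(x,y),y-x\rangle\ge c\|y-x\|^{1+\gamma},\qquad x,y\in\mathcal X.\tag{2}$$

A scalar $b$-bit scheme gives a $d$-dimensional scheme of the same order with $b+\lceil\log_2d\rceil$ bits. The sender privately picks a uniform coordinate and sends its index and its symbol. If two indices agree, the scalar table acts on that coordinate. Otherwise the table is zero. Coordinate $\ell$ of the new kernel is $d^{-2}K(x_\ell,y_\ell)$, so (2) follows from $\sum_\ell|t_\ell|^{1+\gamma}\ge\|t\|^{1+\gamma}$.

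## II. Average-Preserving DCSG With Random Quantization

Let $a_k^{ij}$ be the weight of link $\{i,j\}$ at time $k$, with $a_k^{ij}=0$ when the link is absent.

---

**Algorithm 1** Average-Preserving DCSG Under a Fixed Scheme

**Initialize:** Each agent $i$ picks $x_1^i\in\mathcal X$.

**Iteration:** For $k=1,2,\dots$, agent $i$ broadcasts $q_k^i=\mathcal Q(x_k^i)$, draws a sample $g_k^i$ of $\nabla f^i(x_k^i)$, and sets

$$x_{k+1}^i=\Pi\Big[x_k^i+\beta_k\sum_{j\ne i}a_k^{ij}\,\Omega(q_k^i,q_k^j)-\alpha_kg_k^i\Big].\tag{3}$$

---

With symmetric weights, the consensus terms sum to zero over the agents. Uniform rounding with $\Omega(q,q')=q'-q$ gives the exchange rule of [10]. The projection, also used in [2], prevents overflow.

## III. Technical Assumptions and Preliminaries

Let $\mathcal F_k$ be the history before the random draws of iteration $k$.

*Assumption 1:* Each $\nabla f^i$ is $L$-Lipschitz on $\mathcal X$.

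*Assumption 2:* The function $f$ is $\mu$-strongly convex, and its minimizer $x^\star$ is in the interior of $\mathcal X$.

*Assumption 3:* Given $\mathcal F_k$, all symbols $q_k^i$ and samples $g_k^i$ are independent. The errors $w_k^i=g_k^i-\nabla f^i(x_k^i)$ satisfy $\mathbb E[w_k^i|\mathcal F_k]=0$ and $\mathbb E[\|w_k^i\|^2|\mathcal F_k]\le\sigma^2$.

*Assumption 4:* The weights are deterministic, and $a_k^{ij}=a_k^{ji}\in\{0\}\cup[a_0,1]$ for some $a_0>0$. For some $H$, the union of any $H$ consecutive graphs is connected.

*Remark 1:* The local functions need not be convex or share a minimizer.

Let $\tau(R)\le\sigma^2$ be a deterministic bound on $\mathbb E[\|w_k^i\|^2\mathbf 1\{\|w_k^i\|>R\}|\mathcal F_k]$, valid for all $i,k$. The choice $\tau\equiv\sigma^2$ is always allowed. We call the squared noise *uniformly integrable* if we can take $\tau(R)\to0$ as $R\to\infty$. A bounded conditional moment of any order above two is enough.

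The lemmas below are proved in the Appendix. The first one supplies the quantizers.

*Lemma 1:* There are scalar schemes with continuous $p$ that have

- (a) one bit and order $1$;
- (b) four bits and order $\log_{10}3<1/2$;
- (c) $b$ bits and order at most $Cb2^{-b/3}$, for every $b\ge1$, with $C$ absolute.

For a scheme of order $\gamma$ we choose

$$\varepsilon_k=k^{-1/(1+2\gamma)},\qquad\alpha_k=\frac1{\mu k},\qquad\beta_k=\varepsilon_k^{1+\gamma}.\tag{4}$$

Set $\tau_k=\tau(\varepsilon_k^{-\gamma})$ and $\eta_k=\varepsilon_k^2+\tau_k/k$. Let $\bar x_k$ be the average of the iterates, and let $\mathbf Y_k$ have rows $(x_k^i-\bar x_k)^T$. The next two lemmas assume (2), (4) and Assumptions 1–4.

*Lemma 2:* There are $C_0,C$ such that, for all large $k$ and all $A\in[C_0\varepsilon_k,1]$,

$$\mathbb E\big[(\|\mathbf Y_k\|-A)_+^2\big]\le C\Big(\frac{\beta_k^2}{A^{2\gamma}}+\frac{\alpha_k^2\tau_k}{\beta_kA^\gamma}\Big).\tag{5}$$

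In particular, $\mathbb E\|\mathbf Y_k\|^2\le C\eta_k$.

*Lemma 3:* Let $V_k=\mathbb E\|\bar x_k-x^\star\|^2$. For each $s\in(0,2)$ there is $C_s$ such that, for all large $k$,

$$V_{k+1}\le\Big(1-\frac sk\Big)V_k+\frac{\sigma^2}{\mu^2Nk^2}+\frac{C_s\eta_k}{k}.\tag{6}$$

For the converse we allow any deterministic step sizes with

$$\alpha_k,\beta_k\ge0,\qquad\sum_k\alpha_k=\infty,\qquad\alpha_k+\beta_k=\mathcal O(k^{-c_0})\ \text{ for some }c_0>0.\tag{7}$$

A *test problem* has two agents, $a_k^{12}=1/2$, and $f^i(x)=\frac12\|x-\theta_i\|^2$, where $(\theta_1+\theta_2)/2$ is interior to $\mathcal X$. It is *exact* if $w_k^i=0$, and *noisy* if the $w_k^i$ are independent standard Gaussians. The initial points are arbitrary and fixed.

A scalar kernel is *one-signed* on an interval $J$ if $K(x,y)\ge0$ for all $x<y$ in $J$, or if $K(x,y)\le0$ for all such pairs. All intervals have positive length.

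*Lemma 4:* Let $d=1$, let $p$ be continuous on an open interval $J_0\subset(0,1)$, and assume (7). If both iterates converge to $x^\star$ in probability on every noisy test problem, then $K$ is one-signed on a subinterval of $J_0$.

*Lemma 5:* Let $d=1$ and $M\ge2$. Suppose that $p$ is continuous and $K$ is one-signed on a closed interval $J$. Then some interior point $\theta$ of $J$ satisfies

$$|K(x,y)|\le C(|x-\theta|+|y-\theta|)^\gamma,\qquad x,y\in[0,1],\tag{8}$$

in each of the following cases:

- (a) $0<\gamma<1/(M-1)$;
- (b) $M=4$ and $\gamma=\gamma_*$, where $\gamma_*\in(1/2,1]$ is an absolute constant.

## IV. Main Results

We begin with the convergence rate of Algorithm 1.

***Theorem 1:*** Let Assumptions 1–4 hold. Run Algorithm 1 with a scheme of order $\gamma$ and the step sizes (4), and put $\rho=2/(1+2\gamma)$. Then the following hold for every agent $i$.

(a) We have $\mathbb E\|x_k^i-x^\star\|^2=\mathcal O(k^{-\min(1,\rho)})$.

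(b) If $\gamma<1/2$ and the squared noise is uniformly integrable, then

$$\limsup_{k\to\infty}\;k\,\mathbb E\|x_k^i-x^\star\|^2\le\frac{\sigma^2}{\mu^2N}.\tag{9}$$

(c) If $\sigma=0$, then $\mathbb E\|x_k^i-x^\star\|^2=\mathcal O(k^{-\rho})$.

One can have $\gamma<1/2$ with $4+\lceil\log_2d\rceil$ bits per message, and $\rho\ge2-Cb2^{-b/3}$ with $b+\lceil\log_2d\rceil$ bits, where $C$ is absolute.

*Remark 2:* The constant in (9) is optimal even for centralized methods. Take $f^i(x)=\frac\mu2\|x-x^\star\|^2$ with Gaussian noise of covariance $\sigma^2\mathbf I/d$. The gradient samples amount to $Nk$ Gaussian observations of $x^\star$, whose asymptotic minimax risk is $\sigma^2/(\mu^2Nk)$ [18, Ch. 8]. Thus the quantizer and the graph affect only lower-order terms, and $d$ enters the leading term only through $\sigma^2$.

*Proof:* We use Chung's lemma [19]: if $V_k\ge0$ and $V_{k+1}\le(1-s/k)V_k+Dk^{-1-r}$ for all large $k$, with $s>r>0$, then $\limsup k^rV_k\le D/(s-r)$.

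In case (a), $\eta_k=\mathcal O(k^{-r})$ with $r=\min(1,\rho)$. In case (c), the same holds with $r=\rho$, and the term in (6) containing $\sigma^2$ vanishes. Choosing $s\in(r,2)$ gives $V_k=\mathcal O(k^{-r})$ in both cases.

In case (b), $\eta_k=o(1/k)$. Hence $\limsup kV_k\le\sigma^2/(\mu^2N(s-1))$ for every $s\in(1,2)$, and we let $s\uparrow2$.

By Lemma 2,

$$\big(\mathbb E\|x_k^i-x^\star\|^2\big)^{1/2}\le V_k^{1/2}+C\eta_k^{1/2},$$

which proves (a)–(c). The bit counts follow from Lemma 1 and Section I-B. ∎

The next theorem applies to every table, whether or not (2) holds.

***Theorem 2:*** Fix a $b$-bit scheme and step sizes satisfying (7). On a test problem, let $E_k=\sum_{i=1}^2\mathbb E\|x_k^i-x^\star\|^2$.

(a) Let $d=1$ and let $p$ be continuous on some open interval. Suppose that both iterates converge to $x^\star$ in probability on every noisy test problem. Define

$$\rho_1=\frac23,\qquad\rho_2=\frac2{1+2\gamma_*}<1,\qquad\rho_b=2-\frac4{2^b+1}\quad(b\ge3).$$

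For every $\rho>\rho_b$ there are $\theta_1,\theta_2$ for which $\limsup k^\rho E_k=\infty$, on both the exact and the noisy test problem.

(b) If $b\le\frac12\log_2d$, there are $\theta_1,\theta_2$ for which $\limsup kE_k=\infty$, on both the exact and the noisy test problem.

*Remark 3:* The continuity condition covers uniform and nonuniform random rounding, as well as deterministic quantizers with finitely many thresholds. By Theorem 1, the one-bit exponent $2/3$ is attained.

*Proof:* We take $\theta_1=\theta-v$ and $\theta_2=\theta+v$ for a unit vector $v$, so that $x^\star=\theta$. Let $\iota=1$ for the noisy problem and $\iota=0$ for the exact one. Put

$$u_k=\langle v,x_k^2-x_k^1\rangle,\qquad\Delta_k=\|x_k^1-\theta\|+\|x_k^2-\theta\|.$$

Without projection, the next value of $u_k$ would be

$$u_k^+=u_k-\beta_k\langle v,\Omega(q_k^1,q_k^2)\rangle+\alpha_k(2-u_k)+\alpha_k\langle v,w_k^1-w_k^2\rangle.\tag{10}$$

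Let $D$ be the total length of the two unprojected moves, and let $\delta=\operatorname{dist}(\theta,\partial\mathcal X)$. Projection changes $u_k^+$ by at most $D$, and only if $\Delta_k\ge\delta/2$ or $D\ge\delta/2$. For large $k$, the latter event requires a noise vector of length at least $c/\alpha_k$. Markov's inequality therefore gives

$$\mathbb E|u_{k+1}-u_k^+|+\mathbb E|u_{k+1}^2-(u_k^+)^2|\le C(\alpha_k+\beta_k)E_k+C\iota\alpha_k^3.\tag{11}$$

*Part (b).* The table entries span at most $M(M-1)/2<d$ dimensions. Choose $v$ orthogonal to all of them, and any interior $\theta$. If $E_k=\mathcal O(1/k)$, then (10) and (11) give $\mathbb Eu_{k+1}-\mathbb Eu_k\ge\alpha_k-C\beta_k/k$ for large $k$. By (7), $\mathbb Eu_k\to\infty$, which is impossible.

*Part (a).* Add unused symbols so that $M=2^b$. By Lemma 4, $p$ is continuous and $K$ is one-signed on an open interval. Near a point of this interval where the support of $p$ has maximal size, the support is a constant set $\Sigma$. Choose a closed interval $J\subset(0,1)$ there.

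Since $\rho>\rho_b$, Lemma 5 gives an interior point $\theta$ of $J$ that satisfies (8) with some $\gamma\le1$ and $\rho>2/(1+2\gamma)$. Take $v=1$. Suppose, for a contradiction, that $E_k\le Ce_k^2$, where $e_k=k^{-\rho/2}$.

*Case 1: $\Omega$ vanishes on $\Sigma\times\Sigma$.* Let $\chi$ be a smooth function on $\mathbb R^2$, compactly supported in the interior of $J^2$, that equals $x^2-x^1$ near $(\theta,\theta)$. Projection does not change the value of $\chi$. For large $k$, the consensus move is either zero or has both endpoints outside the support of $\chi$. A Taylor expansion in the gradient move, together with $E_k\to0$, gives

$$\mathbb E\chi(x_{k+1}^1,x_{k+1}^2)-\mathbb E\chi(x_k^1,x_k^2)=(2+o(1))\alpha_k.$$

This contradicts the boundedness of $\chi$.

*Case 2: $\Omega$ does not vanish on $\Sigma\times\Sigma$.* When both agents are at $\theta$, the variable $\Omega(q^1,q^2)$ has mean zero and positive variance. By continuity, $\mathbb E(u_k^+-u_k)^2\ge c\beta_k^2+2\iota\alpha_k^2$ for large $k$. By (8) and Jensen's inequality,

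$$\mathbb E|K(x_k^1,x_k^2)|\le Ce_k^\gamma,\qquad\mathbb E|u_kK(x_k^1,x_k^2)|\le Ce_k^{1+\gamma}.$$

Since $|u_k|\le1$, (10) and (11) now give, for large $k$,

$$\begin{aligned}\mathbb Eu_{k+1}-\mathbb Eu_k&\ge\alpha_k/2-C\beta_ke_k^\gamma,\\ \mathbb Eu_{k+1}^2-\mathbb Eu_k^2&\ge c\beta_k^2-C\beta_ke_k^{1+\gamma}-C\alpha_ke_k.\end{aligned}$$

Sum these over $T\le k<2T$. Write $e=e_T$, and let $A$ and $B$ be the sums of $\alpha_k$ and $\beta_k$ over this range. The first inequality gives $A\le C(Be^\gamma+e)$. The second, with the Cauchy–Schwarz inequality, then gives

$$B^2/T\le C(Be^{1+\gamma}+Ae+e^2)\le C(Be^{1+\gamma}+e^2).$$

Hence $B\le C(Te^{1+\gamma}+\sqrt Te)$, and

$$A\le C(Te^{1+2\gamma}+\sqrt Te^{1+\gamma}+e)\le C(Te^{1+2\gamma}+e).$$

Both terms on the right are negative powers of $T$. Summing over $T=2^n$ gives $\sum_k\alpha_k<\infty$, contrary to (7). ∎

## V. An Example

Consider a scalar noisy test problem with $\theta_1\ne\theta_2$. With all weights equal to $1/2$, the update of [1] is

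$$x_{k+1}^i=(1-\beta_k)x_k^i+\tfrac12\beta_k(q_k^1+q_k^2)-\alpha_kg_k^i.$$

For the step sizes used there, $\alpha_k=C_\alpha/(1+h+k)$ and $\beta_k=C_\beta/(1+h+k)$, the mean of $x_k^2-x_k^1$ tends to $C_\alpha(\theta_2-\theta_1)/(C_\alpha+C_\beta)\ne0$. The common-minimizer condition therefore cannot simply be deleted from that result.

On the same problem, Algorithm 1 with four bits has error at most $(1+o(1))/(2k)$ at each agent. This matches the sample mean of all $2k$ observations.

## VI. Concluding Remarks

A fixed random quantizer can give the optimal centralized error without extra memory or a common minimizer. For scalar problems and the methods studied here, four bits suffice and two do not. We have not settled the case of three bits, or the exact constants in the orders $2^{-\Theta(b)}$ and $\Theta(\log d)$.

Our guarantees are asymptotic. The four-bit scheme has $\rho\approx1.02$, and we have not optimized constants, so (9) may take many iterations to become visible. Theorem 2 concerns updates of the form (3) with independent rounding. It does not cover extra memory, shared randomness or time-varying quantizers.

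## Appendix

### A. Proof of Lemma 1

For (a), send $1$ with probability $x$ and $0$ otherwise, and let $\Omega(q,q')=q'-q$. Then $K(x,y)=y-x$.

*A general construction.* Fix $B>1$, $\lambda\in(0,1)$, integers $n,r\ge1$, and frequencies $\nu_1,\dots,\nu_n>0$. Congruences are modulo $r$. For $1\le a\le n$ and $0\le s<r$, define

$$u_{a,s}(x)=\sum_{j\ge0,\ j\equiv s}\lambda^je^{\mathrm i\nu_aB^jx},$$

$$z(x)=x-\frac1n\sum_{a=1}^n\ \sum_{0\le j<l,\ j\equiv l}\lambda^{j+l}\sin\big(\nu_a(B^l-B^j)x\big).$$

The series converge absolutely and uniformly. Thus $\Phi=(u,z)$ is a bounded continuous curve in $\mathbb C^{nr}\times\mathbb R=\mathbb R^{2nr+1}$. Enclose it in a simplex. The symbols are the $M=2nr+2$ vertices, and $p(x)$ is the vector of barycentric coordinates of $\Phi(x)$. The table is the restriction to the vertices of

$$\Omega\big((u,z),(u',z')\big)=z'-z+\frac1n\sum_{a,s}\operatorname{Im}\big(\overline{u_{a,s}}\,u'_{a,s}\big).$$

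This expression is antisymmetric and affine in each argument, so $K(x,y)=\Omega(\Phi(x),\Phi(y))$.

Let $t=y-x>0$ and expand the products. For each $a$, equal indices contribute $\lambda^{2j}\sin(\nu_aB^jt)$. Consider a pair $j<l$ with $j\equiv l$, and write $\nu=\nu_aB^j$ and $\nu'=\nu_aB^l$. Together with its term in $z(y)-z(x)$, this pair contributes $\lambda^{j+l}$ times

$$\big[\sin(\nu'y-\nu x)-\sin(\nu'y-\nu y)\big]+\big[\sin(\nu'x-\nu x)-\sin(\nu'x-\nu y)\big].$$

In each bracket the arguments differ by $\nu t$, so its absolute value is at most $2|\sin(\nu t/2)|$. Summing over $l$, with $\kappa=\lambda^r/(1-\lambda^r)$, gives

$$K(x,y)\ge t+\sum_{j\ge0}\frac{\lambda^{2j}}n\sum_{a=1}^n\Big[\sin(\nu_aB^jt)-4\kappa\big|\sin(\nu_aB^jt/2)\big|\Big].\tag{12}$$

*Part (b).* Take $n=1$, $\nu_1=1$, $r=7$, $B=10$ and $\lambda^2=1/3$. Then $M=16$ and $4\kappa=4/(27\sqrt3-1)<0.09$. Define

$$\psi(s)=\sin s-0.09|\sin(s/2)|,\qquad W(t)=\sum_{j\in\mathbb Z}3^{-j}\psi(10^jt).$$

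Since $\psi(s)\le s$ for $s\ge0$, the terms with $j<0$ sum to at most $3t/7$. So (12) gives $K(x,y)\ge W(t)$.

Now let $s\in[0.6,6]$. The terms of $W(s)$ with $j\ge1$ sum to at least $-0.545$. For $0\le v\le0.6$ we have $\psi(v)\ge v(1-v^2/6-0.045)\ge0.895v$, so the terms with $j<0$ sum to at least $0.38s$. Therefore

$$W(s)\ge\sin s+0.38s-0.635.$$

The right side is concave on $[0.6,\pi]$ and exceeds $0.15$ at both endpoints. On $[\pi,6]$ it is convex. Its minimum there is at $s=\pi+\arccos0.38>4.32$, where it exceeds $-0.925+0.38\cdot4.32-0.635>0.08$.

Since $W(t/10)=W(t)/3$, we obtain $W(t)\ge0.08(t/6)^{\log_{10}3}$ for all $t>0$. This proves (2).

*Part (c).* Let $\Lambda\ge30$, $B=e^\Lambda$ and $n=\lceil600\Lambda^3\rceil$. Draw the $\nu_a$ independently with density $1/(\Lambda\nu)$ on $[1,B]$, and put $F(s)=n^{-1}\sum_a\sin(\nu_as)$.

The sine integral satisfies $\operatorname{Si}(s)\le s$ for $s\ge0$, $\operatorname{Si}\ge0.94$ on $[1,\infty)$, and $\operatorname{Si}\ge1.41$ on $[2,\infty)$. Treating $s\le1/2$ and $s>1/2$ separately, we get

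$$\mathbb EF(s)=\frac{\operatorname{Si}(Bs)-\operatorname{Si}(s)}\Lambda\ge\frac{0.4}\Lambda,\qquad s\in[1/B,1].$$

Take a grid in this interval with spacing at most $0.1/(B\Lambda)$ and at most $11B\Lambda$ points. By Hoeffding's inequality, $F<0.3/\Lambda$ at a given grid point with probability at most $e^{-3\Lambda}$. Since $11B\Lambda e^{-3\Lambda}<1$ and $F$ is $B$-Lipschitz, we can fix frequencies with $F\ge1/(5\Lambda)$ on $[1/B,1]$. Also $F\ge0$ on $[0,1/B]$, and $F\ge-1$ everywhere.

Take $r=5$ and $\lambda^2=1/(20\Lambda)$. Then $\lambda\le1/24$, $\lambda^2B\ge2$ and $\kappa\le2\lambda^5$. For $t\in(0,1]$, choose $m\ge0$ with $B^mt\in(1/B,1]$. Summing geometric series gives

$$\sum_{j\ge0}\lambda^{2j}F(B^jt)\ge\lambda^{2m}(4\lambda^2-2\lambda^2),\qquad\sum_{j\ge0}\lambda^{2j}\min(1,B^{j+1}t)\le3\lambda^{2m-2}.$$

By (12),

$$K(x,y)\ge\lambda^{2m}(2\lambda^2-24\lambda^3)\ge\lambda^{2m+2}\ge\lambda^2t^\gamma,\qquad\gamma=\frac{\ln(20\Lambda)}\Lambda.$$

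Here $M=10n+2\le7000\Lambda^3$. For large $b$, take $\Lambda=(2^b/7000)^{1/3}$. The finitely many other values of $b$ are covered by (a), after increasing $C$. ∎

### B. Proof of Lemma 2

Fix a large $k$, drop the subscript from $\alpha_k,\beta_k,\varepsilon_k$, and put $R=\varepsilon^{-\gamma}$. Then $\beta/R=\mu\alpha=1/k$. At times in $[k/2,k]$, the step sizes are within a factor two of $\alpha$ and $\beta$.

*Step 1: Drift over $H$ iterations.* Let

$$S_t=\|\mathbf Y_t\|^2=\frac1N\sum_{i<j}\|x_t^i-x_t^j\|^2.$$

Projection does not increase this quantity, and the gradients are bounded on $\mathcal X$. Expanding the square and using antisymmetry and (2), we get

$$\mathbb E[S_{t+1}|\mathcal F_t]\le S_t-c\beta\sum_{i<j}a_t^{ij}\|x_t^i-x_t^j\|^{1+\gamma}+C\alpha\sqrt{S_t}+C\beta^2.\tag{13}$$

Consider the $H$ iterations starting at $t$. Let $\zeta$ be the largest norm of their $NH$ gradient errors. Let $D$ be the largest displacement of the stacked iterates from their value at time $t$. Then

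$$D\le C\beta\max(1,\zeta/R),\quad\mathbb E[D^2|\mathcal F_t]\le C\beta^2,\quad\mathbb E[\zeta^2\mathbf 1\{\zeta>R\}|\mathcal F_t]\le NH\tau_k.\tag{14}$$

Every pairwise distance changes by at most $2D$ during these iterations. By Assumption 4, the $H$ edge sums in (13) therefore total at least $cS_t^{(1+\gamma)/2}-CD^{1+\gamma}$. Thus

$$\mathbb E[S_{t+H}|\mathcal F_t]\le S_t-c\beta S_t^{(1+\gamma)/2}+C\alpha\sqrt{S_t}+C\beta^2.$$

Put $Z_t=(S_t+\varepsilon^2)^{1/2}$, which is at most $\bar Z=\sqrt{Nd+1}$. Concavity of the square root and the bound $S_t^{(1+\gamma)/2}\ge Z_t^{1+\gamma}-\varepsilon^{1+\gamma}$ give

$$\mathbb E[Z_{t+H}-Z_t|\mathcal F_t]\le-c_1\beta Z_t^\gamma+C_1\beta\varepsilon^\gamma,\qquad|Z_{t+H}-Z_t|\le D.\tag{15}$$

*Step 2: A moving barrier.* Let $\delta=c_1\beta A^\gamma/4$ and $m=\lceil\bar Z/\delta\rceil$. Recall that $\beta\varepsilon^\gamma=1/k$. If $C_0$ and $k$ are large, then $C_1\beta\varepsilon^\gamma\le2\delta$ and $mH\le k/2$. The drift in (15) is then always at most $2\delta$, and it is at most $-2\delta$ when $Z_t\ge A$.

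For $0\le n\le m$, define

$$t_n=k-(m-n)H,\qquad U_n=Z_{t_n}-A-\delta(m-n).$$

Then $U_0\le0$, $U_m=Z_k-A$, and $|U_{n+1}-U_n|\le C_2\beta\max(1,\zeta/R)$.

Set $\ell=C_3\beta^2/\delta$, where $C_3\ge2C_2^2$ is large enough that $\ell\ge C_2\beta$. Define

$$\varphi(u)=\begin{cases}\ell^2e^{u/\ell},&u\le0,\\ \ell^2+\ell u+u^2/2,&u>0.\end{cases}$$

This function satisfies $\varphi''\le1$, $\ell\varphi''\le\varphi'$ and $\varphi''(u+v)\le e^{|v|/\ell}\varphi''(u)$.

Expand $\varphi(U_{n+1})$ to first order about $U_n$. If $\zeta\le R$, the remainder is at most $2C_2^2\beta^2\varphi''(U_n)\le\delta\varphi'(U_n)$. If $\zeta>R$, it is at most $C\alpha^2\zeta^2$. By (14),

$$\mathbb E[\varphi(U_{n+1})|\mathcal F_{t_n}]-\varphi(U_n)\le\varphi'(U_n)\big(\mathbb E[Z_{t_{n+1}}-Z_{t_n}|\mathcal F_{t_n}]+2\delta\big)+C\alpha^2\tau_k.$$

The first term on the right is nonpositive when $Z_{t_n}\ge A$. Otherwise it is at most $4\delta\ell e^{-\delta(m-n)/\ell}$, and these bounds sum to at most $4\ell^2$ over $n<m$. Hence

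$$\tfrac12\mathbb E(Z_k-A)_+^2\le\mathbb E\varphi(U_m)\le5\ell^2+Cm\alpha^2\tau_k.$$

Since $\ell\le C\beta/A^\gamma$ and $m\le C/(\beta A^\gamma)$, this proves (5). The last claim follows by taking $A=C_0\varepsilon$. ∎

### C. Proof of Lemma 3

Let $r^i$ be the displacement caused by the projection in (3), and let $e_k=\bar x_k-x^\star$. Bars denote averages over the agents. The consensus terms cancel, so $e_{k+1}=e_k-\alpha_k\bar g_k+\bar r$ and

$$\|e_{k+1}\|^2\le\|e_k-\alpha_k\bar g_k\|^2+2\langle\bar r,e_{k+1}\rangle.\tag{16}$$

The conditional mean of $\bar g_k$ is within $L\|\mathbf Y_k\|$ of $\nabla f(\bar x_k)$, and its conditional variance is at most $\sigma^2/N$. By Assumptions 1 and 2, the conditional mean of the first term is at most

$$(1-2\mu\alpha_k+2L^2\alpha_k^2)\|e_k\|^2+2L\alpha_k\|e_k\|\|\mathbf Y_k\|+2L^2\alpha_k^2\|\mathbf Y_k\|^2+\frac{\alpha_k^2\sigma^2}N.$$

By Young's inequality and Lemma 2, the expectation of this expression obeys the bound in (6). It remains to show that $\mathbb E\langle r^i,e_{k+1}\rangle\le C\eta_k/k$.

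Fix $\delta\in(0,1]$ such that the ball of radius $4\delta$ about $x^\star$ lies in $\mathcal X$. The projection satisfies $\langle r^i,x_{k+1}^i-y\rangle\le0$ for all $y\in\mathcal X$, and hence $\langle r^i,x_{k+1}^i-x^\star\rangle\le-4\delta\|r^i\|$.

Let $D$ be the norm of the stacked unprojected move at time $k$, and let $\zeta=\max_i\|w_k^i\|$. These satisfy (14). Since $\|r^i\|\le D$ and $\|\mathbf Y_{k+1}\|\le\|\mathbf Y_k\|+D$,

$$\langle r^i,e_{k+1}\rangle\le\|r^i\|(\|\mathbf Y_{k+1}\|-4\delta)\le D(\|\mathbf Y_k\|-2\delta)_++D(D-2\delta)_+.$$

For the first term, use $\mathbb E[D|\mathcal F_k]\le C\beta_k$, the inequality $(y-2\delta)_+\le(y-\delta)_+^2/\delta$, and (5) with $A=\delta$. Its mean is at most $C(\beta_k^3+\alpha_k^2\tau_k)$. For large $k$, the second term vanishes unless $\zeta>\varepsilon_k^{-\gamma}$, so its mean is at most $C\alpha_k^2\tau_k$. Finally, $\beta_k^3\le\varepsilon_k^2/k$. ∎

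### D. Proof of Lemma 4

Suppose that $K$ is one-signed on no subinterval of $J_0$. We construct a region that keeps the agents apart forever with positive probability.

Write $x^1=m-s$, $x^2=m+s$ and $G(m,s)=K(m-s,m+s)$. There is a pair in $J_0$ with $s_0>0$ and $G(m_0,s_0)>0$. Every small interval around $m_0$ contains an increasing pair with negative kernel. By continuity, we can thus find $m_1$ and $s_1\in(0,s_0)$ with

$$m_1\pm s_0\in J_0,\qquad G(m_1,s_1)<0<G(m_1,s_0).$$

Let $s_*=(s_0+s_1)/2$, and take the noisy test problem with $\theta_1=m_1-s_*$ and $\theta_2=m_1+s_*$. Without projection, the mean increments of $m$ and $s$ are

$$\alpha_k(m_1-m)\qquad\text{and}\qquad\alpha_k(s_*-s)-\tfrac12\beta_kG(m,s).$$

Consider the rectangle $\mathcal R=[m_1-2\delta,m_1+2\delta]\times[s_1,s_0]$. For small $\delta$, both agents lie in $J_0$ throughout $\mathcal R$. Moreover, within distance $\delta$ of each side, the mean increment normal to that side points inward and has size at least $ch_k$. Here $h_k=\alpha_k$ for the two sides that bound $m$, and $h_k=\alpha_k+\beta_k$ for the other two.

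Run the unprojected recursion until it first leaves $\mathcal R$. Fix a side, and let $X$ be its outward coordinate, shifted so that the side is $\{X=\delta\}$. Call $\mathcal R\cap\{X>0\}$ its strip. An increment of $X$ at time $t$ is the sum of a term bounded by $Ch_t$ and an independent Gaussian of variance at most $h_t^2$. By Hoeffding's lemma, for $\lambda>0$,

$$\mathbb E[e^{\lambda(X_{t+1}-X_t)}|\mathcal F_t]\le\exp\big(\lambda\mathbb E[X_{t+1}-X_t|\mathcal F_t]+C\lambda^2h_t^2\big).$$

Take $\lambda=\lambda_k=c'k^{c_0}$ with $c'$ small. By (7), for all $t\ge k$ the right side is at most $1$ in the strip and at most $2$ in $\mathcal R$.

Consider an excursion that starts in $\mathcal R\cap\{X\le0\}$ at time $k$ and then stays in the strip until it crosses the side. From time $k+1$, the process $e^{\lambda_kX_t}$, stopped on leaving the strip, is a supermartingale with mean at most $2$. The excursion therefore has probability at most $2e^{-\lambda_k\delta}$.

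Choose $k_0$ with $\alpha_{k_0-1}>0$ and $8\sum_{k\ge k_0}e^{-\lambda_k\delta}<1/2$. Because of the Gaussian noise, with positive probability the state at time $k_0$ lies in $\mathcal R$ and outside all four strips. Any later exit requires one of the excursions above. So with conditional probability at least $1/2$, the state stays in $\mathcal R$ and the projection never acts again. On this event $x_k^2-x_k^1\ge2s_1$ for all $k\ge k_0$, which contradicts convergence. ∎

### E. Proof of Lemma 5

After changing the sign of $\Omega$ if necessary, we have $K(x,y)\ge0$ for $x<y$ in $J$. Since $K$ is bounded, it suffices to prove (8) near $\theta$.

*Part (a).* Suppose that $x_1<y_1\le x_2<y_2\le\cdots$ lie in $J$ and that $K(x_j,y_j)>\eta$, where $\eta\in(0,1]$. For $i<j$ we have $K(x_j,y_i)\le0$, and so

$$p(x_j)^T\Omega\,\big(p(y_j)-p(y_i)\big)>\eta.$$

The points $p(y_j)$ are thus $c\eta$-separated in a simplex of dimension $M-1$. There are at most $C\eta^{-(M-1)}$ of them.

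Cut $J$ into $2^n$ equal cells. Call a cell bad if its union with its neighbors contains a pair with $|K|>2^{-n\gamma}$. Applying the count above to each residue class of cells modulo three shows that there are at most $C2^{n\gamma(M-1)}$ bad cells. Their total length is summable in $n$. By the Borel–Cantelli lemma, almost every $\theta$ lies in only finitely many bad cells. Any such interior point satisfies (8).

*Part (b).* Identify $\mathbb R^4$ with the quaternions, and let $\omega(a,a')=\langle\mathbf ia,a'\rangle$. This is the standard symplectic form. Every antisymmetric form on $\mathbb R^4$ is a linear pullback of $\omega$, so $K(x,y)=\omega(P(x),P(y))$ for a continuous curve $P:J\to\mathbb R^4$.

For a closed interval $I\subset J$, define

$$\kappa(I)=\max_{I\times I}|K|,\qquad\mathcal C(I)=\operatorname{conv}(\{0\}\cup P(I)),\qquad V(I)=\operatorname{vol}\mathcal C(I).$$

Call sets $\mathcal C_1,\mathcal C_2,\dots$ *ordered* if $\omega\ge0$ on $\mathcal C_i\times\mathcal C_j$ whenever $i<j$. Consecutive intervals give ordered sets $\mathcal C(I)$. When an interval is cut into equal pieces, we call all but the first and last *inner*.

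*Step 1: For every $\delta>0$ there is $n\ge3$ such that, among any $n-2$ ordered measurable subsets of $[-2,2]^4$, one has volume at most $\delta/n$.*

Suppose not. For every $n\ge3$, shrink the sets of a counterexample to volume exactly $\delta/n$, and let $U_n$ be their union. The form $\omega$ vanishes on the intersection of two of the sets, so that intersection is null. Hence $\operatorname{vol}U_n\to\delta$.

Call $(a_1,a_2,a_3)$ cyclic if $\omega(a_1,a_2)$, $\omega(a_2,a_3)$ and $\omega(a_3,a_1)$ are all positive. Points from three different ordered sets cannot form a cyclic triple. The cyclic triples in $U_n^3$ therefore have measure at most $3\delta^3/n$.

Along a subsequence, $\mathbf 1_{U_n}$ converges weakly in $L^2$ to some $g\ge0$ with $\int g=\delta$. The triple tensor products converge weakly too, so the cyclic triples have zero mass under $g\otimes g\otimes g$. Being cyclic is an open condition. Hence the support $F$ of $g\,dx$, a compact set of positive volume, contains no cyclic triple.

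On the other hand, for $t>0$ the quaternions

$$q_s=1+t\big(\mathbf j\cos(2\pi s/3)+\mathbf k\sin(2\pi s/3)\big),\qquad s=1,2,3,$$

form a cyclic triple. As $t\to0$, each set $q_s^{-1}F$ converges to $F$ in measure. For small $t$ there is thus $a\ne0$ with $q_sa\in F$ for all $s$. Since $\omega(qa,q'a)=|a|^2\omega(q,q')$, these three points are cyclic, a contradiction.

*Step 2: Normalization.* Let $\kappa=\kappa(I)>0$, and choose $x_0,y_0\in I$ with $K(x_0,y_0)=\kappa$. For $x\in I$, write $P(x)=P_1(x)+P_2(x)$, where

$$P_1(x)=\frac{K(x,y_0)}\kappa P(x_0)+\frac{K(x_0,x)}\kappa P(y_0).$$

Both coefficients lie in $[-1,1]$, and $P_2(x)$ lies in the $\omega$-complement of $P(x_0)$ and $P(y_0)$. Let $e$ be the maximum of $|\omega(P_2(x),P_2(y))|$ over $I\times I$. Then

$$e\le3\kappa,\qquad e\le24V(I)/\kappa.\tag{17}$$

The first bound holds because $|\omega(P_1(x),P_1(y))|\le2\kappa$. The second holds because $|\det(P(x_0),P(y_0),P(x),P(y))|=\kappa|\omega(P_2(x),P_2(y))|$.

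We now choose a basis of the complement on which $\omega$ takes the value $\kappa$. If $e>0$, multiply a pair attaining $e$ by $\sqrt{\kappa/e}$. The coordinates of $P_2(x)$ are then at most $\sqrt{e/\kappa}\le\sqrt3$ in absolute value. If $e=0$, all $P_2(x)$ lie on a line, and we take a sufficiently long first basis vector along it.

In both cases we obtain a linear map that divides $\omega$ by $\kappa$, divides volume by $\kappa^2$, and sends $\mathcal C(I)$ into $[-2,2]^4$. By Step 1, if $I$ is cut into $n$ equal pieces, some inner piece $I'$ satisfies

$$V(I')\le\delta\kappa(I)^2/n.\tag{18}$$

*Step 3: If $\kappa(I)>0$ and $I$ is cut into $m\ge4$ equal pieces, some inner piece $I''$ satisfies*

$$\kappa(I'')\le72\Big(\frac{V(I)}{\kappa(I)}+\frac{\kappa(I)}m\Big).\tag{19}$$

Keep the notation of Step 2, and let $\eta$ be the least value of $\kappa(\cdot)$ on an inner piece. If $\eta\le3e$, then (17) suffices. Otherwise, choose $x_j<y_j$ in the $j$th inner piece with $K(x_j,y_j)\ge\eta$.

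In the basis $P(x_0),P(y_0)$, the triangle $T_j=\operatorname{conv}\{0,P_1(x_j),P_1(y_j)\}$ lies in $[-1,1]^2$ and has area at least $(\eta-e)/(2\kappa)$. Let $T_j'$ be the quarter of $T_j$ on which the weight of $P_1(y_j)$ exceeds $1/2$. The functional $\omega(P_1(x_j),\cdot)$ is at most $e$ on $T_i$ for $i<j$. On $T_j'$ it exceeds $(\eta-e)/2>e$.

The sets $T_j'$ are therefore disjoint, and $(m-2)(\eta-e)/(8\kappa)\le4$. Together with (17), this gives (19).

*Step 4: Iteration.* Put $C_*=8\cdot72^2$ and $\delta=1/(2C_*)$, take $n$ from Step 1, and let $\ell_0=1/(2C_*n^2)$. We claim that every $I$ contains a closed interval $I^*$, at distance at least $|I|/n$ from the endpoints of $I$, such that

$$\ell:=|I^*|/|I|\in[\ell_0,1/3],\qquad\kappa(I^*)^2\le\tfrac\ell2\,\kappa(I)^2.\tag{20}$$

This is trivial if $\kappa(I)=0$. Otherwise rescale $P$ so that $\kappa(I)=1$, take $I'$ from (18), and put $\kappa'=\kappa(I')\le1$. If $\kappa'^2\le1/(2n)$, let $I^*=I'$.

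If not, apply Step 3 to $I'$ with $m=\lceil C_*n\kappa'^2\rceil\le2C_*n\kappa'^2$. Then

$$\Big(\frac{72\kappa'}m\Big)^2\le\frac1{8nm},\qquad\Big(\frac{72V(I')}{\kappa'}\Big)^2\le\frac{2\cdot72^2C_*\delta^2}{nm}\le\frac1{8nm}.$$

Thus $I^*=I''$ satisfies (20) with $\ell=1/(nm)$.

Define $\gamma_*$ by $2\gamma_*=1+\ln2/\ln(1/\ell_0)$. Then $\gamma_*\in(1/2,1]$, and $\ell/2\le\ell^{2\gamma_*}$ for $\ell\ge\ell_0$. Iterating (20) from $I_0=J$ gives nested intervals $I_j$ with $\kappa(I_j)\le C|I_j|^{\gamma_*}$ and $\ell_0|I_j|\le|I_{j+1}|\le|I_j|/3$. Their common point $\theta$ is at distance at least $|I_j|/n$ from the endpoints of each $I_j$. This proves (8). ∎
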